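\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propstar}[theorem]{Proposition$^{\star}$}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\textnormal{\textsc{med}}}
\newcommand{\maxham}{\textnormal{\textsc{maxham}}}

\title{An Approximation Trichotomy for Judgment Aggregation\\ over Boolean Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many judgment aggregation rules choose a feasible ballot that minimizes a monotone symmetric norm of its Hamming distances to the voters. The median rule and the MaxHamming rule are examples. Copying the best voter approximates each such rule within a factor~$2$. We determine when polynomial time allows more, for every finite Boolean constraint language and every such norm that can be compared efficiently. The answer depends only on the largest size~$k$ of a minimally inconsistent set of judgments that the language can produce. If $k\le2$ (Krom formulas), there is a polynomial-time approximation scheme. If $3\le k<\infty$, the best ratio is $2-\Theta(1/k)$ and there is no approximation scheme. If $k=\infty$, no constant below~$2$ is attainable. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$. Our algorithms do not depend on the norm: they compute a short list of ballots that approximates every feasible ballot for all voters at once. For the median rule, we also determine when the best voter can be beaten for issues with any finite set of values and any fixed number $p\ge3$ of voters.
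\end{abstract}

\section{Introduction}

In judgment aggregation, a group takes a position on many logically connected issues at once. A standard method is to choose a feasible ballot that is close to the ballots of the voters. Minimizing the sum of the Hamming distances gives the median (Kemeny) rule, and minimizing the largest distance gives the egalitarian MaxHamming rule. Both are intractable in general. De~Haan (2018) asked which languages for the integrity constraint remove this obstacle. He showed that the median rule is tractable for Krom formulas and hard for definite Horn formulas. For MaxHamming no language helps, because the rule is hard without any constraint.

These results leave open how good a collective decision can be reached efficiently. There is a simple baseline: some voter's own ballot is always within a factor~$2$ of the optimum. This baseline never looks at the integrity constraint. So a basic test of a language is whether it lets us do better than copying a voter.

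We settle this for every finite Boolean constraint language, and for every rule that minimizes an efficiently comparable monotone symmetric norm of the distances (Theorem~\ref{thm:main} and Table~\ref{tab:main}). Assuming $\mathrm P\neq\mathrm{NP}$, there are three kinds of languages, and they are the same for all these rules. Krom languages admit a polynomial-time approximation scheme (PTAS). Languages whose minimal inconsistencies have maximum size $k\ge3$ admit the ratio $2-\Theta(1/k)$ and no PTAS. For all other languages, copying a voter is optimal. This last case includes definite Horn formulas and parity constraints, for which satisfiability is easy.

The algorithms give more than these ratios. For a Krom constraint and fixed $\eps>0$, we compute a polynomial-size list of feasible ballots with the following property. Whatever feasible ballot is proposed, some ballot on the list is at most $1+\eps$ times as far from \emph{every} voter. The number of voters is part of the input. Hence the list can be computed before the group has agreed on how to trade off the interests of its members.

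For the median rule we also treat issues with more than two values. For each fixed number $p\ge3$ of voters, the best voter achieves the ratio $2-2/p$. Unless $\mathrm P=\mathrm{NP}$, a finite language allows a better constant exactly when it has a near-unanimity polymorphism (Theorem~\ref{thm:nonbinary}).

Our languages restrict the types of constraints, which may then be conjoined freely. Restrictions on the shape of the whole formula, such as DNNF circuits or a single budget constraint, are outside the classification.

\paragraph{Related Work}
Endriss et al.\ (2020) survey the exact complexity of judgment aggregation. Endriss and Grandi (2014) study rules that select a representative voter. They obtain the factor~$2$ for the median rule and show that selecting a voter cannot guarantee a better constant. Our lower bound applies to all polynomial-time algorithms. Without constraints, MaxHamming is the Closest String problem, which has a PTAS (Li, Ma, and Wang 2002). Byrka and Sornat (2014) extend this to a fixed committee size, and Chen, Hermelin, and Sorge (2019) give a $2$-approximation for unconstrained $\ell_q$-norms. Approximate Pareto sets for a fixed number of objectives are studied by Papadimitriou and Yannakakis (2000).

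The closest classifications concern the model nearest to one \emph{arbitrary} assignment (Khanna et al.\ 2001; Behrisch et al.\ 2019). That problem has no PTAS for Krom formulas unless $\mathrm P=\mathrm{NP}$. Ours behaves differently because the voters' ballots are themselves models. Near-unanimity is known to be necessary for constant-factor approximation of other minimization CSPs (Dalmau, Krokhin, and Manokaran 2018; DeHaan, Huang, and Lee 2025). The idea that either one input is a good solution or a few inputs locate the optimum was used for the Ulam metric by Chakraborty, Das, and Krauthgamer (2023). Other borrowed techniques are credited where they appear.

\paragraph{Roadmap}
Section~\ref{sec:ja} sets up the framework and states the trichotomy. Sections~\ref{sec:krom} and~\ref{sec:bounded} give the algorithms, and Section~\ref{sec:hard} gives the lower bounds. Section~\ref{sec:nonbinary} treats non-binary issues. The appendix states the known hardness results that we use. Results marked~$\star$ are proved in the additional material that follows it.

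\section{Judgment Aggregation}\label{sec:ja}

Let $\I$ be a finite set of propositional variables, the \emph{issues}. A \emph{ballot} is an element of $\{0,1\}^{\I}$. An \emph{integrity constraint} is a formula $\Gamma$ over~$\I$, and its models are the \emph{rational} ballots. A \emph{profile} is a sequence $(r_1,\dots,r_p)$ of $p\geq1$ rational ballots, which we also call \emph{voters}. We write $d$ for the Hamming distance.

A \emph{language} $\LL$ is a finite set of Boolean relations. An \emph{$\LL$-formula} is a conjunction of atoms $R(x_1,\dots,x_q)$ with $R\in\LL$. A clause $C$ is a \emph{prime implicate} of $\Gamma$ if $\Gamma$ entails $C$ and no proper subclause of~$C$. Equivalently, $\Gamma\models C$ and each literal $\ell\in C$ has a \emph{witness}: a model of $\Gamma$ in which $\ell$ is the only true literal of~$C$. Negating the literals of $C$ gives a minimally inconsistent set of judgments.

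\begin{definition}
The \emph{conflict number} $\kappa(\LL)$ is the supremum of the sizes of the prime implicates of $\LL$-formulas.
\end{definition}

Every atom is equivalent to the conjunction of its prime implicates. So if $\kappa(\LL)\le2$, an $\LL$-formula can be rewritten, atom by atom, as a Krom (2CNF) formula.

\begin{example}
Krom clauses have conflict number~$2$. Constraints of the forms ``these $k$ projects cannot all be funded'' and ``project $x$ requires project $y$'' together have conflict number~$k$, for $k\ge2$. In both cases resolution creates no longer clauses. The definite Horn clause $x\wedge y\to z$ has conflict number~$\infty$, since a chain of such clauses has the prime implicate $x_1\wedge\dots\wedge x_n\to z$. Chaining gives the same conclusion for $x\oplus y=z$.
\end{example}

\subsection{Judgment Aggregation Procedures}

A \emph{norm rule} specifies, for each $p$, a norm on $\mathbb R^p$ that is invariant under permuting coordinates and monotone on nonnegative vectors. We require that the norms of two nonnegative integer vectors can be compared in polynomial time. The rule selects the rational ballots $z$ of minimum \emph{cost}
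\[ \bigl\|\,(d(z,r_1),\dots,d(z,r_p))\,\bigr\| . \]
The $\ell_1$-norm gives the median rule \med, and the $\ell_\infty$-norm gives \maxham. Other examples are the $\ell_q$-norms for integer $q$ and the total distance of the worst-off half of the voters.

We scale each norm so that $\|(1,\dots,1)\|=1$. Then all $v\ge0$ satisfy
\begin{equation}\label{eq:sandwich}
 \frac1p\sum_i v_i\;\le\;\|v\|\;\le\;\max_i v_i .
\end{equation}
The first inequality follows by averaging the cyclic shifts of $v$, and the second by monotonicity.

\subsection{Approximate Outcome Determination}

An algorithm \emph{approximates a rule within $\rho$} if, given $\Gamma$ and a profile, it returns a rational ballot of cost at most $\rho$ times the minimum. A PTAS does this in polynomial time for each fixed $\rho>1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that the following holds for every finite Boolean language $\LL$ and every norm rule $F$, restricted to $\LL$-formulas. Let $k=\kappa(\LL)$.
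\begin{enumerate}
\item[(a)] If $k\le2$, then $F$ has a PTAS.
\item[(b)] If $3\le k<\infty$, then $F$ can be approximated within $2-\frac1{5k}$ in polynomial time, and it is NP-hard to approximate within $\max\{1+\eps_0,\,2-\frac{10}{k}\}$.
\item[(c)] If $k=\infty$, then the best voter approximates $F$ within $2$, and $F$ is NP-hard to approximate within any constant below~$2$.
\end{enumerate}
All algorithms are deterministic.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|ll}
\toprule
$\kappa(\LL)$ & typical constraints & best ratio for a norm rule\\
\midrule
$\le2$ & Krom clauses & $1+\eps$ for every $\eps>0$\\
$k\in[3,\infty)$ & positive $k$-clauses and implications & $2-\Theta(1/k)$, no PTAS\\
$\infty$ & definite Horn clauses; parity & $2$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximability, assuming $\mathrm P\ne\mathrm{NP}$.}
\label{tab:main}
\end{table}

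The algorithms all compute the following object.

\begin{definition}
A set $Z$ of rational ballots is a \emph{$\rho$-Pareto set} if for every rational ballot $r$ there is a $z\in Z$ with $d(z,r_i)\le\rho\, d(r,r_i)$ for all~$i$.
\end{definition}

The cheapest member of a $\rho$-Pareto set approximates any given norm rule within~$\rho$. The profile itself is a $2$-Pareto set. Indeed, if $a$ is a voter nearest to $r$, then $d(a,r_i)\le d(a,r)+d(r,r_i)\le2d(r,r_i)$.

\section{Krom Formulas}\label{sec:krom}

\begin{theorem}\label{thm:krom}
For each fixed $\eps>0$, given a Krom formula and a profile, a $(1+\eps)$-Pareto set can be computed in polynomial time.
\end{theorem}

The algorithm guesses a few voters and fixes the issues on which they agree. It then guesses a fractional ballot with nearly the right distances, ignoring the constraint. The main step repairs this fractional ballot without moving away from any voter. After the repair, every rounding of it is rational.

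\subsection{Repairing a Fractional Ballot}

We first merge equivalent issues. The \emph{implication graph} of a Krom formula has the literals as nodes, and arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ for each clause $\ell\vee\ell'$. A unit clause is read as $\ell\vee\ell$. In every model, the literals of a strong component have equal values. Since the voters are models, no component contains complementary literals.

Replace each pair of complementary components by one variable $x$, whose \emph{weight} $w_x$ is the number of issues merged, and delete tautologies. The resulting formula is \emph{acyclic}, meaning that its implication graph is acyclic. Its models correspond bijectively to the old ones, and distances are preserved if we put
\[ d(y,c)=\sum_x w_x\,|y_x-c_x| . \]
We use this formula also for fractional $y$, where the literal $\neg x$ has value $1-y_x$. For the rest of this section $\Gamma$ is acyclic and weighted, and $w(X)$ is the total weight of a set~$X$. All vectors given to algorithms have entries in~$\mathbb Q$.

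The next lemma is a weighted, fractional counterpart of the theorem that median graphs are retracts of hypercubes (Bandelt 1984).

\begin{lemma}\label{lem:repair}
Let $\psi$ be an acyclic Krom formula on a weighted set $Q$, and let $y\in[0,1]^Q$. In polynomial time we can find $y'\in[0,1]^Q$ such that every clause of $\psi$ has a literal of value~$1$ under $y'$, and $d(y',c)\le d(y,c)$ for every model $c$ of~$\psi$.
\end{lemma}

\begin{proof}
For a variable $x$, let $f_x$ be the unit vector of $x$ divided by $w_x$, and let $f_{\neg x}=-f_x$. For a clause $C=\ell\vee\ell'$, let $g_C=f_\ell+f_{\ell'}$. Consider the linear program
\[ \text{maximize }\sum_C\lambda_C\quad\text{subject to}\quad\lambda\ge0,\qquad y':=y+\sum_C\lambda_Cg_C\in[0,1]^Q . \]
It has the feasible solution $\lambda=0$. To see that it is bounded, number the literals by integers $\nu(\ell)$ that increase along arcs. The linear function $H(v)=\sum_xw_x(\nu(x)-\nu(\neg x))v_x$ is bounded on the cube, and
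\[ H(g_C)=\bigl(\nu(\ell)-\nu(\neg\ell')\bigr)+\bigl(\nu(\ell')-\nu(\neg\ell)\bigr)\ge2 . \]

Take an optimal solution. If both literals of some clause $C$ had value below~$1$, we could increase~$\lambda_C$. This proves the first property.

For a model $c$, the function $d(\cdot,c)$ is affine on the cube, and its linear part maps $f_\ell$ to $1-2c(\ell)$. It therefore maps $g_C$ to $2-2c(\ell)-2c(\ell')\le0$. This proves the second property.
\end{proof}

\subsection{Guessing and Rounding}

The next lemma adapts the selection of a few input strings by Li, Ma, and Wang (2002). We need it to handle unequal distances and to preserve rationality.

\begin{lemma}\label{lem:local}
Let $m\ge1$ be an integer, $r$ a rational ballot, $a$ a voter nearest to $r$, and $t=d(r,a)$. There is a set $J$ of at most $m$ voters with the following property. Let $P$ be the set of variables on which some member of $J$ differs from $a$, and let $r'$ equal $r$ on $P$ and $a$ elsewhere. Then $r'$ is rational, $w(P)\le m(m+1)t$, and $d(r',r_i)\le(1+\frac1m)\,d(r,r_i)$ for all~$i$.
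\end{lemma}

\begin{proof}
Put $t_i=d(r,r_i)\ge t$. Let $X$ be the set where $r$ differs from $a$, and $X_i$ the set where $r_i$ differs from~$a$. Start with $J=\emptyset$. While some $i$ satisfies $t_i\le mt$ and $w((X\cap X_i)\setminus P)>t/m$, add $r_i$ to~$J$. Each step raises $w(X\cap P)$ by more than $t/m$, and $w(X)=t$, so there are at most $m$ steps. Each step adds at most $w(X_i)\le t+t_i\le(m+1)t$ to~$w(P)$.

Passing from $r$ to $r'$ creates a disagreement with $r_i$ only on $(X\cap X_i)\setminus P$. This set has weight at most $t/m\le t_i/m$ if $t_i\le mt$, and at most $t<t_i/m$ otherwise.

Finally, a clause with all its variables in $P$ is satisfied by $r$, and a clause with none in $P$ is satisfied by~$a$. Consider $\ell\vee\ell'$ where only the variable of $\ell$ is in~$P$. Some ballot in $J\cup\{a\}$ falsifies $\ell$, so it satisfies $\ell'$. That ballot agrees with $r'$ outside $P$, so $r'$ satisfies~$\ell'$.
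\end{proof}

In the next two lemmas, $c_1,\dots,c_p\in\{0,1\}^Q$, the number $W>0$ satisfies $w(Q)\le W$, and $0<\delta\le\frac12$. The proofs are the usual perceptron argument and the method of conditional expectations (Raghavan 1988).

For a sequence $\sigma$ of indices, define $y^\sigma\in[0,1]^Q$ as follows. Start at~$0$. For each index $i$ in turn, add $\delta(2c_{i,x}-1)$ to every coordinate $x$ and truncate to $[0,1]$.

\begin{lemma}\label{lem:guess}
For every $v\in\{0,1\}^Q$ there is a sequence $\sigma$ of length at most $1/\delta^2$ such that $d(y^\sigma,c_i)\le d(v,c_i)+\delta W$ for all~$i$.
\end{lemma}

\begin{proof}
While the current point $y$ violates the inequality for some $i$, append~$i$. Let $\Psi=\sum_xw_x(y_x-v_x)^2$, which is initially at most~$W$. We have
\[ d(y,c_i)-d(v,c_i)=\sum_xw_x(2c_{i,x}-1)(v_x-y_x). \]
So before truncation a step changes $\Psi$ by $-2\delta\,(d(y,c_i)-d(v,c_i))+\delta^2w(Q)<-\delta^2W$. Truncation does not increase $\Psi$, and $\Psi\ge0$.
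\end{proof}

\begin{lemma}\label{lem:round}
Suppose that all weights in $Q$ are at most $\tau>0$. Given $y\in[0,1]^Q$, in polynomial time we can find $z\in\{0,1\}^Q$ that keeps the integral coordinates of $y$ and satisfies $d(z,c_i)\le d(y,c_i)+\delta W+(\tau\ln p)/\delta$ for all~$i$.
\end{lemma}

\begin{proof}
Set $z_x=1$ with probability $y_x$, independently. The variables $\xi_{i,x}=w_x(|z_x-c_{i,x}|-|y_x-c_{i,x}|)$ have mean $0$ and absolute value at most~$w_x$. Let $\theta=\delta/\tau$ and $\Phi=\sum_i\prod_x(1+\theta\xi_{i,x})$. Then $\mathbb E\Phi=p$. Once some coordinates are fixed, the conditional expectation is the same expression with the products restricted to those coordinates. So we can fix the fractional coordinates one by one and reach $\Phi\le p$.

All products are positive, so each is at most~$p$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get $\theta\sum_x\xi_{i,x}\le\ln p+\theta^2\tau W$. Dividing by $\theta$ gives the claim.
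\end{proof}

\subsection{The Approximation Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:krom}]
Let $m=\lceil4/\eps\rceil$, $\delta=1/(m^2(m+1))$ and $L=\lceil\log_2p\rceil+1$. The algorithm tries all choices in the following steps and collects the outputs.
\begin{enumerate}
\item Choose a voter $a$ and a set $J$ of at most $m$ voters. Define $P$ as in Lemma~\ref{lem:local}. If $P=\emptyset$, output $a$ and end this branch. Otherwise let $W=w(P)$ and $\tau=\delta^2W/L$.
\item Copy $a$ outside $P$, and choose values for the variables in $P$ of weight above~$\tau$. Apply unit propagation, and abandon the branch if a clause is falsified. Let $Q$ be the set of unassigned variables and $\psi$ the set of clauses not yet satisfied. Let $c_i$ be the restriction of $r_i$ to~$Q$.
\item Choose a sequence $\sigma$ of length at most $1/\delta^2$. Repair $y^\sigma$ by Lemma~\ref{lem:repair} and round the result by Lemma~\ref{lem:round}. Output it together with the values from Step~2.
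\end{enumerate}

After propagation, a Krom clause that is not yet satisfied has all its variables in~$Q$. Thus $\psi$ is a set of original clauses over~$Q$. In particular it is acyclic, and every $c_i$ is a model of~$\psi$. The repair gives each clause of $\psi$ a literal of value $1$, and rounding keeps it. So every output is rational.

Step~2 chooses values for at most $L/\delta^2$ variables. The number of branches is therefore $(2p)^{O(m^6)}$, and each takes polynomial time.

Now fix a rational ballot $r$, and take $a,t,J,r'$ from Lemma~\ref{lem:local}. If $P=\emptyset$, then $r'=a$ is an output and we are done. Otherwise follow the branch in which Step~2 chooses the values of~$r'$. As $r'$ is rational, propagation succeeds and agrees with~$r'$. Take $\sigma$ from Lemma~\ref{lem:guess} for the restriction of $r'$ to~$Q$. For each voter, guessing adds at most $\delta W$ to the distance, the repair adds nothing, and rounding adds at most $2\delta W$. Since $\delta W\le t/m$, the output $z$ satisfies
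\[ d(z,r_i)\le d(r',r_i)+3t/m\le(1+4/m)\,d(r,r_i)\qquad\text{for all }i. \qedhere \]
\end{proof}

\section{Languages with Bounded Conflicts}\label{sec:bounded}

Languages with $3\le\kappa(\LL)<\infty$ are the ``implicative hitting set-bounded'' languages of Khanna et al.\ (2001) that are not Krom. This can be read off Post's lattice. We give a short direct proof of the direction that we need. Exchanging the values $0$ and $1$ everywhere preserves distances, so we do so freely.

\begin{lemma}\label{lem:structure}
Let $3\le\kappa(\LL)=k<\infty$. Up to exchanging $0$ and $1$ throughout $\LL$, every prime implicate of every $\LL$-formula is a positive clause of size at most $k$, an implication $\neg x\vee y$, or a unit clause~$\neg x$. In particular, the models of an $\LL$-formula are closed under coordinatewise disjunction.
\end{lemma}

\begin{proof}
Suppose that $C\vee x$ is a prime implicate of $\Gamma$, that $\neg x\vee C'$ is one of $\Gamma'$, and that the two formulas share only the variable~$x$. Then $\Gamma\wedge\Gamma'$ entails $C\vee C'$. This clause is prime: a witness for $\ell\in C$ combines with a witness for $\neg x$, and symmetrically for~$C'$. By renaming variables, we can thus \emph{glue} any positive literal of one prime implicate to any negative literal of another.

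No prime implicate of size $k$ has both signs, since gluing it to a copy of itself would give size $2k-2>k$. So we may assume that there is a positive one, $C_0$, of size~$k$. Let $C_1$ be a prime implicate with a negative literal. Gluing it to $C_0$ gives size $k+|C_1|-2$, so $|C_1|\le2$. If $C_1$ had two negative literals, the glued clause would have size $k$ and both signs.
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $3\le\kappa(\LL)=k<\infty$ and fix $\eps>0$. Given an $\LL$-formula and a profile, a $(1+\eps)(2-\frac1{4k})$-Pareto set can be computed in polynomial time.
\end{theorem}

\begin{proof}
Write $\Gamma$ with the clauses of Lemma~\ref{lem:structure}, and identify a ballot with the set of issues it accepts. We first find a few rational ballots that take care of the positive clauses. We then extend each of them using Theorem~\ref{thm:krom}.

\emph{Base ballots.} For $U\subseteq\I$, minimize $\sum_{x\notin U}y_x$ over all $y\in[0,1]^{\I}$ under which the literal values of each clause sum to at least~$1$. Let $s_U=\{x:y_x\ge1/k\}$. This ballot satisfies all three kinds of clauses. Every rational $r$ is feasible for the linear program, so $|s_U\setminus U|\le k|r\setminus U|$, and hence
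\begin{equation}\label{eq:base}
|s_U\setminus r|\le|U\setminus r|+k\,|r\setminus U| .
\end{equation}
Let $B$ consist of the voters and the ballots $s_{r_i\cap r_j}$ for all $i,j$.

\emph{Extensions.} For $s\in B$, let $\Gamma_s$ be the Krom formula on $\I\setminus s$ that consists of the implications and negative unit clauses of $\Gamma$ with no variable in~$s$. For every rational $r$, the set $r\setminus s$ is a model of~$\Gamma_s$. Conversely, if $z$ is a model of $\Gamma_s$, then $s\cup z$ is rational. This is because $s$ meets all positive clauses, is closed under the implications, and contains no variable of a negative unit clause.

Compute a $(1+\eps)$-Pareto set $Z_s$ for $\Gamma_s$ and the profile $(r_i\setminus s)_i$. Output the voters and all ballots $s\cup z$ with $s\in B$ and $z\in Z_s$.

\emph{Analysis.} Fix a rational $r$. Let $t_i=d(r,r_i)$, let $a$ be a nearest voter, and put $t=d(r,a)$ and $\gamma=\frac1{4k}\le\frac1{12}$. For each $s\in B$ there is a $z\in Z_s$ such that, for all $i$,
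\[ d(s\cup z,r_i)=|s\setminus r_i|+d(z,r_i\setminus s)\le(1+\eps)\,d(s\cup r,r_i)\le(1+\eps)(t_i+|s\setminus r|). \]
So we are done if some $s\in B$ has $|s\setminus r|\le(1-\gamma)t$. We are also done if $d(a,r_i)\le(2-\gamma)t_i$ for all~$i$.

We may therefore assume that some voter $b=r_j$ has $d(a,b)>(2-\gamma)t_j$, and that $|a\setminus r|$ and $|b\setminus r|$ both exceed $(1-\gamma)t$. Let $U=a\cap b$. Each issue in $U\setminus r$ counts towards both $t$ and $t_j$, but not towards $d(a,b)$. Thus $d(a,b)\le t+t_j-2|U\setminus r|$, which gives
\[ 0\le 2|U\setminus r|<t-(1-\gamma)t_j . \]
Since $t_j\ge t$, we obtain $|U\setminus r|\le\gamma t/2$. We also obtain $t_j\le t/(1-\gamma)\le(1+\frac{12}{11}\gamma)t$, and so
\[ |r\setminus U|\le|r\setminus a|+|r\setminus b|\le t+t_j-2(1-\gamma)t\le\tfrac{34}{11}\gamma t . \]
By~\eqref{eq:base}, the ballot $s_U\in B$ satisfies $|s_U\setminus r|\le(\frac1{24}+\frac{17}{22})t\le\frac{11}{12}t\le(1-\gamma)t$.
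\end{proof}

\section{Lower Bounds Beyond Krom Formulas}\label{sec:hard}

To treat all norm rules together, we prove gaps between the maximum distance and the average distance.

\begin{definition}
A language $\LL$ is \emph{$(p,\rho)$-hard} if, given an $\LL$-formula, a profile of $p$ voters and a number $T$, it is NP-hard to distinguish these cases:
\begin{itemize}
\item some rational ballot is within distance $T$ of every voter;
\item every rational ballot has average distance more than $\rho T$ to the voters.
\end{itemize}
\end{definition}

In the first case, by~\eqref{eq:sandwich}, a $\rho$-approximation for any norm rule has average distance at most~$\rho T$. So for a $(p,\rho)$-hard language, every norm rule is NP-hard to approximate within $\rho$, already with $p$ voters.

\begin{propstar}\label{prop:infinite}
Let $\kappa(\LL)=\infty$ and $p\ge3$. Then $\LL$ is $(p,\rho)$-hard for every $\rho<2-2/p$. Moreover, \maxham{} with three voters is NP-hard to approximate within any constant below~$2$.
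\end{propstar}

\begin{propstar}\label{prop:finite}
If $10<\kappa(\LL)=k<\infty$, then $\LL$ is $(\lfloor k/2\rfloor,\,2-10/k)$-hard.
\end{propstar}

\begin{propstar}\label{prop:apx}
There is an absolute constant $\eps_0>0$ such that every $\LL$ with $3\le\kappa(\LL)<\infty$ is $(3,1+\eps_0)$-hard.
\end{propstar}

The idea behind the first two results is that a long prime implicate can play the role of a hyperedge. Each voter covers all hyperedges by accepting one heavy private issue. To be much better than a voter, a ballot must avoid accepting any private issue in full, and so it must reveal a small vertex cover.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(a) follows from Theorem~\ref{thm:krom}. The algorithm in~(b) is Theorem~\ref{thm:bounded} with $\eps=1/(40k)$. The lower bound in~(b) follows from Propositions~\ref{prop:finite} and~\ref{prop:apx}; note that $2-10/k\le1$ for $k\le10$. For~(c), the profile is a $2$-Pareto set, and Proposition~\ref{prop:infinite} applies with $p$ as large as we like.
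\end{proof}

\section{Case Study: The Median Rule on Non-Binary Issues}\label{sec:nonbinary}

Now let each issue take values in a finite set $D$, and let $\LL$ be a finite set of relations on~$D$. Distance still counts the issues on which two ballots differ. A \emph{conflict} of $\Gamma$ is a minimal partial ballot that has no rational extension, and $\kappa(\LL)$ is the supremum of the sizes of conflicts of $\LL$-formulas. For $D=\{0,1\}$ this is the earlier definition.

A \emph{near-unanimity polymorphism} is a map $f\colon D^{k+1}\to D$, with $k\ge2$, that preserves each relation of $\LL$ when applied coordinatewise and returns $a$ whenever at least $k$ arguments equal~$a$. We use two known facts (Baker and Pixley 1975; Jeavons, Cohen, and Cooper 1998). Such a map exists if and only if $\kappa(\LL)\le k$. When it exists, one can decide in polynomial time whether a partial ballot has a rational extension, and find one if so.

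\begin{theorem}\label{thm:nonbinary}
Let $\LL$ be a finite language on a finite set $D$, and consider \med{} with $p\ge3$ voters. The best voter approximates \med{} within $2-2/p$.
\begin{enumerate}
\item[(a)] If $\kappa(\LL)\le k$ for an integer $k\ge2$, then \med{} can be approximated within $2-\frac2p-\frac1{18k+3}$ in polynomial time. Here $p$ may be part of the input.
\item[(b)] If $\kappa(\LL)=\infty$, then for each fixed $p$ it is NP-hard to approximate \med{} within any constant below $2-2/p$.
\end{enumerate}
\end{theorem}

\begin{proof}
We measure cost by the sum of the distances. Let $r$ be an optimal ballot, and let $\mu$ choose a most frequent value on each issue. On issue $x$, let $n_x$ voters agree with $\mu$ and $\nu_x$ voters agree with~$r$. Let $X=\{x:r_x\ne\mu_x\}$. For $x\in X$ we have $\nu_x\le n_x\le p-\nu_x$. The optimum is $A+B$, where
\[ A=\sum_{x\notin X}(p-\nu_x),\qquad B=\sum_{x\in X}(p-\nu_x). \]

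At least $\nu_x^2+(p-\nu_x)$ ordered pairs of voters agree on~$x$. So on $x$ a uniformly random voter has expected cost at most $(p-\nu_x)(p+\nu_x-1)/p$. This vanishes if $\nu_x=p$. Otherwise $\nu_x\le p-1$, and $\nu_x\le p/2$ on~$X$. With $\gamma=1-2/p$, the best voter therefore costs at most
\begin{equation}\label{eq:voter}
(1+\gamma)A+(1+\gamma/2)B .
\end{equation}
This proves the first claim.

For~(a), we return the better of the best voter and a second candidate, as Ailon, Charikar, and Newman (2008) do for rankings. List the conflicts contained in~$\mu$. Their sets of issues have size at most $k$, and $X$ meets all of them. Rounding the covering linear program at $1/k$ gives a set $Y$ that meets all of them and has $\sum_{x\in Y}n_x\le k\sum_{x\in X}n_x\le kB$. The restriction of $\mu$ to $\I\setminus Y$ contains no conflict, so we can extend it to a rational ballot. This ballot costs at most
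\begin{equation}\label{eq:second}
\sum_x(p-n_x)+\sum_{x\in Y}n_x\le A+(k+1)B .
\end{equation}
Average \eqref{eq:voter} and~\eqref{eq:second} with weights $\frac{2k}{2k+\gamma}$ and $\frac{\gamma}{2k+\gamma}$. The result is $(1+\gamma-\frac{\gamma^2}{2k+\gamma})(A+B)$. Since $\gamma\ge\frac13$, we have $\frac{\gamma^2}{2k+\gamma}\ge\frac1{18k+3}$.

Part~(b) is proved with Proposition~\ref{prop:infinite} in the additional material.
\end{proof}

\section{Directions for Future Research}

For conflict number $k\ge3$, we have determined the gap between the best ratio and~$2$ only up to a constant factor. The exact ratio is open already for $k=3$, and it may depend on the norm. Our approximation scheme has $(2p)^{O(1/\eps^6)}$ branches, and we have not tried to optimize this exponent.

For non-binary issues, Theorem~\ref{thm:nonbinary} covers only the median rule. We do not know whether near-unanimity suffices to approximate \maxham{} within a constant below~$2$ there. The same question is open to us for DNNF circuits, for which the median rule is tractable (de~Haan 2018).

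\section{Conclusion}

Over a finite Boolean constraint language, the conflict number governs how well every norm rule can be approximated. Assuming $\mathrm P\ne\mathrm{NP}$, the Krom languages are exactly those with an approximation scheme, and the languages with bounded conflicts are exactly those that allow a ratio below~$2$. For every other language, no efficient procedure guarantees a better constant than adopting the ballot of the best voter.

\appendix
\section{Appendix: Preliminaries}

A \emph{cover} of a hypergraph is a set of vertices that meets every edge. It is \emph{exact} if it meets every edge exactly once. Our hypergraphs have at least one edge and no empty edge, and vertex weights are positive integers written in unary. We use the following published results.

\begin{enumerate}
\item[(H1)] \emph{Label Cover} (Arora et al.\ 1998; Raz 1998). For each $\delta>0$ there is a finite set $\Sigma$ for which the following problem is NP-hard. We are given a bipartite graph with a map $\pi_{vv'}\colon\Sigma\to\Sigma$ on each edge~$vv'$. A labeling of the vertices satisfies $vv'$ if $\pi_{vv'}$ sends the label of $v$ to the label of~$v'$. We must distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction.
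\item[(H2)] \emph{Hypergraph Vertex Cover} (Dinur et al.\ 2005). For $h\ge3$ and $\eps>0$, it is NP-hard to distinguish $h$-uniform hypergraphs on $n$ vertices that have a cover of size at most $(\frac1{h-1}+\eps)n$ from those whose covers all have size at least $(1-\eps)n$.
\item[(H3)] \emph{Cubic Vertex Cover} (Chleb\'{\i}k and Chleb\'{\i}kov\'a 2006). There is an $\eps_1>0$ such that, given a cubic graph on $n$ vertices and $T\le n$, it is NP-hard to distinguish whether its minimum cover has size at most $T$ or at least $T+\eps_1n$.
\end{enumerate}

\section{Additional Material: Lemmas and Proofs}

Let $(V,E)$ be a hypergraph with weights~$w$. For $u\in[0,1]^V$ and $S\subseteq V$, put
\[ d_w(u,S)=\sum_{v\in S}w_v(1-u_v)+\sum_{v\notin S}w_vu_v . \]
We identify sets with their indicator vectors. Call $u$ a \emph{relaxed cover} if $\{v:u_v=1\}$ is a cover. For a language $\LL$ with $\kappa(\LL)\geq3$, call a cover \emph{usable} if it is exact or if $\kappa(\LL)<\infty$.

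\begin{lemma}\label{lem:sim}
Fix $\LL$, an integer $K$ with $3\le K\le\kappa(\LL)$, and $\eta>0$. Given a weighted hypergraph with edges of size at most $K$ and exact covers $S_1,\dots,S_p$, we can construct in polynomial time an $\LL$-formula, a profile $(r_1,\dots,r_p)$ and an integer $N\ge1$ such that:
\begin{enumerate}
\item[(i)] for each usable cover $S$, some rational $z$ has $d(z,r_i)\le N(d_w(S,S_i)+\eta)$ for all~$i$;
\item[(ii)] for each rational $z$, some relaxed cover $u$ has $d(z,r_i)\ge Nd_w(u,S_i)$ for all~$i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to exchanging $0$ and $1$, some fixed $\LL$-formula $G$ has a prime implicate $C$ with at least $K$ positive literals $x_1,\dots,x_K$. If $\kappa(\LL)=\infty$, take any prime implicate of size at least~$2K$. Otherwise use Lemma~\ref{lem:structure}, in which case all of $C$ is positive. Let $q$ be the number of variables of~$G$.

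Let $\Gamma_0$ contain a fresh copy of $G$ for each edge $e$, in which $x_1,\dots,x_{|e|}$ are replaced by the vertices of~$e$. In each copy, call the other variables of $C$ \emph{guards}, and the variables outside $C$ \emph{auxiliary}. A guard is \emph{off} if its literal in $C$ is false.

In a model of $\Gamma_0$ with all guards off, the accepted vertices form a cover. Conversely, each usable cover $S$ extends to such a model. If $S$ is exact, use in the copy for $e$ a witness for the single vertex of $S\cap e$. If $\kappa(\LL)<\infty$, use the coordinatewise disjunction of witnesses for the vertices of $S\cap e$, which is a model by Lemma~\ref{lem:structure}.

Let $N=\lceil q|E|/\eta\rceil$. The issues are $Nw_v$ clones of each vertex $v$, then $Nw(V)$ clones of each guard, and one clone of each auxiliary variable. For each atom of $\Gamma_0$, the formula $\Gamma$ contains all atoms obtained by choosing one clone for each of its variables. Arities are bounded, so $\Gamma$ has polynomial size. Copying a model of $\Gamma_0$ to all clones gives a model of~$\Gamma$. Choosing one clone per variable in a model of $\Gamma$ gives a model of~$\Gamma_0$.

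Let $r_i$ be the copy of an extension of $S_i$ with all guards off. For~(i), construct $z$ from $S$ in the same way. The vertices contribute $Nd_w(S,S_i)$ to $d(z,r_i)$, the guards contribute nothing, and the auxiliary variables contribute at most $q|E|\le N\eta$.

For~(ii), suppose first that some guard has no clone that is off in~$z$. Then $d(z,r_i)\ge Nw(V)$ for all $i$, and $u=(1,\dots,1)$ works. Otherwise let $u_v$ be the fraction of the clones of $v$ with a nonzero value. The clones of the vertices alone contribute at least $Nd_w(u,S_i)$ to $d(z,r_i)$. Choose a clone that is off for each guard, a clone of value $0$ for each $v$ with $u_v<1$, and any clone for each remaining variable. This is a model of $\Gamma_0$ with all guards off, so $\{v:u_v=1\}$ is a cover.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $p\ge3$ and $g,h\ge1$ be integers with $h+p\le\kappa(\LL)$. Suppose that, given a weighted hypergraph with edges of size at most $h$ and an integer $T\ge1$, it is NP-hard to distinguish whether some usable cover has weight at most $T$ or all covers have weight at least~$gT$. Then $\LL$ is $(p,\rho)$-hard for every $\rho<(2-\frac2p)\frac g{g+1}$, and \maxham{} with $p$ voters is NP-hard to approximate within any $\rho<\frac{2g}{g+1}$.
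\end{lemma}

\begin{proof}
Create vertices $b_1,\dots,b_p$ of weight $W=gT$, and add all of them to every edge. Each $S_i=\{b_i\}$ is an exact cover. Apply Lemma~\ref{lem:sim} with $K=h+p$.

A usable cover $S$ of the original hypergraph remains usable. If it has weight at most $T$, then $d_w(S,S_i)\le W+T$ for all~$i$. So some rational ballot is within $(1+\eta)N(g+1)T$ of every voter.

Suppose instead that all original covers have weight at least $W$, and let $u$ be a relaxed cover. Put $\beta_j=u_{b_j}$, and let $M$ be the sum of $w_vu_v$ over the original vertices. Then
\[ d_w(u,S_i)=M+W\Bigl(1-\beta_i+\sum_{j\ne i}\beta_j\Bigr), \]
and the average over $i$ is $M+W+W(1-\frac2p)\sum_j\beta_j$. If no $\beta_j$ equals $1$, then $M\ge W$ and the average is at least~$2W$. Otherwise, say $\beta_1=1$. Then the average is at least $(2-\frac2p)W$, and $d_w(u,S_2)+d_w(u,S_3)\ge4W$.

Hence every rational ballot has average distance at least $(2-\frac2p)NgT$ and maximum distance at least $2NgT$. Taking $\eta$ small proves both claims.
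\end{proof}

The next lemma is a bounded-edge-size form of the gap for exact covers of Bellare et al.\ (1993). We include the standard proof, which follows Lund and Yannakakis (1994).

\begin{lemma}\label{lem:exact}
For each integer $g\ge1$ there is an $h$ such that, for weighted hypergraphs with edges of size at most $h$, it is NP-hard to distinguish whether some exact cover has weight at most a given $T$ or all covers have weight at least~$gT$.
\end{lemma}

\begin{proof}
Take an instance of (H1) with $\delta<1/(8g^2)$, edge set $E_0$, and no isolated vertices. The hypergraph has a vertex $(v,\alpha)$ of weight $\deg(v)$ for each vertex $v$ and label~$\alpha$. For each $vv'\in E_0$ and each $A\subseteq\Sigma$, it has the edge
\[ \{(v,\alpha):\pi_{vv'}(\alpha)\in A\}\cup\{(v',\beta):\beta\notin A\}. \]
Let $h=2|\Sigma|$ and $T=2|E_0|$. A labeling that satisfies all edges gives an exact cover of weight~$T$.

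Suppose that some cover has weight below $gT$, and let $\Lambda_v$ be the set of labels it selects at~$v$. The edge for $A=\Lambda_{v'}$ shows that some $\alpha\in\Lambda_v$ has $\pi_{vv'}(\alpha)\in\Lambda_{v'}$. Also, $\sum_{vv'\in E_0}(|\Lambda_v|+|\Lambda_{v'}|)<2g|E_0|$. So at least half of the edges have $|\Lambda_v|+|\Lambda_{v'}|\le4g$, and thus $|\Lambda_v||\Lambda_{v'}|\le4g^2$. Choosing each label independently and uniformly from $\Lambda_v$ satisfies an expected fraction of at least $1/(8g^2)>\delta$ of the edges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infinite} and Theorem~\ref{thm:nonbinary}(b)]
For Boolean languages, combine Lemmas~\ref{lem:gap} and~\ref{lem:exact} with $g$ large.

For a general set $D$, only the choice of $G$ in Lemma~\ref{lem:sim} changes. Take an $\LL$-formula $G$ with a conflict of size at least $K|D|^2$. By minimality, each variable $x$ of the conflict has a witness: a model that agrees with the conflict everywhere except at~$x$. Record the value of $x$ in the conflict and its value in this witness. Some $K$ variables $x_1,\dots,x_K$ have the same pair of values, which we name $(0,1)$. The conflict now plays the role of~$C$. A guard is off if it has its value from the conflict, and a vertex is accepted if its value is not~$0$.

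As before, exact covers extend to models of $\Gamma_0$ with all guards off, and these models give the vertices the values $0$ and~$1$. In any model with all guards off, the accepted vertices form a cover. In part~(ii), a voter with value $0$ on $v$ disagrees with a fraction $u_v$ of its clones, and a voter with value $1$ disagrees with a fraction at least $1-u_v$. So Lemma~\ref{lem:sim} holds, and Lemmas~\ref{lem:gap} and~\ref{lem:exact} apply unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $p=\lfloor k/2\rfloor$, $h=\lceil k/2\rceil$ and $g=h-2$. All covers are usable. For small $\eps$, (H2) gives the hypothesis of Lemma~\ref{lem:gap} with $T=\lfloor(\frac1{h-1}+\eps)n\rfloor$. Finally,
\[ \Bigl(2-\frac2p\Bigr)\Bigl(1-\frac1{h-1}\Bigr)>2-\frac2p-\frac2{h-1}\ge2-\frac8{k-2}\ge2-\frac{10}k . \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:apx}]
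Take an instance of (H3) and subdivide every edge twice. The new graph has $n'=4n$ vertices, and its minimum cover size $c$ exceeds the old one by exactly $3n/2$. Put $T'=T+3n/2\le n'$. We must distinguish $c\le T'$ from $c\ge T'+\eps_1n'/4$.

Color the old vertices $1$, and the two new vertices on each old edge $2$ and~$3$. Give all these vertices weight~$1$. Create vertices $b_1,b_2,b_3$ of weight $n'$, where $b_j$ has color $j$, and add to each edge the $b_j$ of its missing color. The color classes $S_1,S_2,S_3$ are exact covers of this $3$-uniform hypergraph. They partition the vertices, so
\[ \sum_{i=1}^3d_w(u,S_i)=4n'+\sum_vw_vu_v . \]
A relaxed cover either has some $u_{b_j}=1$ or has value~$1$ on a cover of the graph. As $c\le n'$, the minimum of this sum over relaxed covers is $4n'+c$, and a minimum cover of the graph attains it.

Now take three disjoint copies of the hypergraph, and let voter $i$ use $S_{i+j}$ in copy $j$, with indices modulo~$3$. De~Haan (2018) uses such a rotation to equalize distances. Using the same minimum cover of the graph in all copies gives distance $4n'+c$ to every voter, and this cover is usable. Every relaxed cover has average distance at least $4n'+c$. Between the two cases, $4n'+c$ differs by a factor of at least $1+\eps_1/20$. Lemma~\ref{lem:sim}, with $K=3$ and $\eta$ small, gives the claim for $\eps_0=\eps_1/21$.
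\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ailon, N.; Charikar, M.; and Newman, A. 2008. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM} 55(5).
\item Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45(3).
\item Baker, K. A., and Pixley, A. F. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.} 143.
\item Bandelt, H.-J. 1984. Retracts of hypercubes. \emph{J. Graph Theory} 8.
\item Behrisch, M.; Hermann, M.; Mengel, S.; and Salzer, G. 2019. Minimal distance of propositional models. \emph{Theory Comput. Syst.} 63. arXiv:1502.06761.
\item Bellare, M.; Goldwasser, S.; Lund, C.; and Russell, A. 1993. Efficient probabilistically checkable proofs and applications to approximation. In \emph{STOC}.
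\item Byrka, J., and Sornat, K. 2014. PTAS for minimax approval voting. In \emph{WINE}. arXiv:1407.7216.
\item Chakraborty, D.; Das, D.; and Krauthgamer, R. 2023. Clustering permutations: new techniques with streaming applications. In \emph{ITCS}.
\item Chen, J.; Hermelin, D.; and Sorge, M. 2019. On computing centroids according to the $p$-norms of Hamming distance vectors. In \emph{ESA}. arXiv:1807.06469.
\item Chleb\'{\i}k, M., and Chleb\'{\i}kov\'a, J. 2006. Complexity of approximating bounded variants of optimization problems. \emph{Theor. Comput. Sci.} 354.
\item Dalmau, V.; Krokhin, A.; and Manokaran, R. 2018. Towards a characterization of constant-factor approximable finite-valued CSPs. \emph{J. Comput. Syst. Sci.} 97.
\item DeHaan, I.; Huang, N.; and Lee, E. 2025. On the constant-factor approximability of minimum cost constraint satisfaction problems. arXiv:2507.08693.
\item Dinur, I.; Guruswami, V.; Khot, S.; and Regev, O. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.} 34(5).
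\item Endriss, U., and Grandi, U. 2014. Binary aggregation by selection of the most representative voter. In \emph{AAAI}.
\item Endriss, U.; de Haan, R.; Lang, J.; and Slavkovik, M. 2020. The complexity landscape of outcome determination in judgment aggregation. \emph{J. Artif. Intell. Res.} 69.
\item de Haan, R. 2018. Hunting for tractable languages for judgment aggregation. In \emph{KR}. arXiv:1808.03043.
\item Jeavons, P.; Cohen, D.; and Cooper, M. C. 1998. Constraints, consistency and closure. \emph{Artif. Intell.} 101.
\item Khanna, S.; Sudan, M.; Trevisan, L.; and Williamson, D. P. 2001. The approximability of constraint satisfaction problems. \emph{SIAM J. Comput.} 30(6).
\item Li, M.; Ma, B.; and Wang, L. 2002. On the closest string and substring problems. \emph{J. ACM} 49(2).
\item Lund, C., and Yannakakis, M. 1994. On the hardness of approximating minimization problems. \emph{J. ACM} 41(5).
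\item Papadimitriou, C. H., and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}.
\item Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.} 37.
\item Raz, R. 1998. A parallel repetition theorem. \emph{SIAM J. Comput.} 27(3).
\end{list}}

\end{document}
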